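# Optimal Active Learning of Gaussian Graphical Models with Unequal Edge Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner recovers a graphical model by using earlier data to decide which vertices to measure next. Vats, Nowak and Baraniuk showed that this saves scalar measurements when the weak edges lie in a cluster that is identified for the learner and shares at most one vertex with the rest of the graph. We remove both restrictions and, for Gaussian models of bounded degree, give upper and lower bounds that match up to constant factors. When the cluster is unknown, the optimal cost is an explicit function of the graph of strong edges, and a single algorithm attains it. When every pair of vertices has its own minimum edge strength, the minimax cost is the value of an explicit convex program. Our algorithms need neither faithfulness nor a bound on the condition number.

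## 1 Introduction

The interactions in a network of genes or sensors can differ greatly in strength. Detecting an edge of strength $\theta$ takes about $\theta^{-2}$ observations, so a method that always measures all $p$ vertices pays for the weakest edge everywhere. Such a method needs $\Omega(p\theta^{-2}\log p)$ scalar measurements [4]. For Gaussian models of degree $d$, $O(pd\theta^{-2}\log p)$ suffice [5], and the factor $d$ can be dropped for attractive models [6].

Vats, Nowak and Baraniuk [1] proposed concentrating the measurements on the difficult part of the graph. They consider two clusters, of sizes $p_1,p_2$ and minimum strengths $\theta_1,\theta_2$, that share at most one vertex. For attractive walk-summable models with separators of size $\eta$, and with the clusters known, they use $O((\eta+2)\sum_k p_k\theta_k^{-2}\log p_k)$ scalar measurements. Their algorithm for unknown clusters contains a step that compares an estimate with the true graph, and they leave open the comparison with necessary conditions in that case.

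Dasarathy et al. [2] later adapted the measurements to unequal degrees, keeping a single strength parameter. Scarlett and Cevher [3] proved an $\Omega(p\theta^{-2}\log p)$ lower bound for active learners and asked what happens when the strengths differ. Adaptive measurement has also been studied for sparse signals [7, 8] and for detecting correlations [9].

Our algorithm assigns each vertex a sample size and finds the neighborhoods in increasing order of these sizes. A sample size need only be large enough that no true neighbor is lost. False neighbors are then removed by inexpensive retests.

We prove two main results, stated here for bounded degree and error probability $\delta$. First, suppose that the weak cluster is unknown. Given the strong edges, let $D_i$ count the vertices to which $i$ could still be joined by a weak edge. Our algorithm uses on the order of

$$
\frac{p\log(p/\delta)}{\theta_2^{2}}+\frac{1}{\theta_1^{2}}\sum_{i:\,D_i\ge1}\log\frac{D_i}{\delta} \tag{1}
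$$

scalar measurements. Under mild conditions, no algorithm does better for any graph of strong edges. This answers the question in [1].

Second, suppose that an edge between $i$ and $j$, if present, has strength at least $\tau_{ij}$, for an arbitrary known matrix $\tau$. The minimax cost then has the order of

$$
Q(\tau,\delta)=\min\Big\{\sum_i n_i\;:\;\sum_j\max_i e^{-n_i\tau_{ij}^2}\le\delta\Big\}. \tag{2}
$$

This gives a minimax answer to the Gaussian question in [3], and it contains the known decomposition of [1] as a special case.

## 2 Gaussian Graphical Models

Let $V=\{1,\dots,p\}$ and $X\sim\mathcal N(0,\Sigma)$, with $\Theta=\Sigma^{-1}$. The graph $G^*$ joins $i\ne j$ when $\Theta_{ij}\ne0$, and the *strength* of this edge is $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$. Write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$.

Our procedures are invariant under rescaling of the variables, so we analyze them with $\Theta_{ii}=1$. They are given numbers $d$ and $\Lambda$ such that:

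- **(B1)** $G^*$ has maximum degree at most $d$, where $1\le d<p$.
- **(B2)** $\|\Theta\|\le\Lambda$ in spectral norm.

Assumption (B2) is no restriction, since (B1) implies it with $\Lambda=d+1$. For *walk-summable* models, where the entrywise absolute value of $I-\Theta$ has norm below one, we may take $\Lambda=2$.

At time $t$, an algorithm chooses a nonempty set $A_t\subseteq V$, observes an independent copy of $X_{A_t}$, and pays $|A_t|$. It is *passive* if the sets are fixed in advance; they need not equal $V$. An algorithm *learns a family at cost $q(\cdot)$* if, for every $\Theta$ in the family, with probability at least $1-\delta$ it outputs $G^*$ after paying at most $q(\Theta)$. The *minimax cost* is the least constant $q$ for which this is possible.

Throughout, $0<\delta\le1/20$, and $c,C$ denote positive universal constants.

## 3 Active Learning Algorithm

### 3.1 Algorithm Overview

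Algorithm 1 takes symmetric *thresholds* $\tau_{ij}\in(0,1]\cup\{\infty\}$, with $\tau_{ii}=\infty$, and *levels* $n_i\ge1$. The thresholds are *valid* if every edge $(i,j)$ has strength at least $\tau_{ij}$. The subroutine $\mathsf{Select}(i,J,n)$ of Section 4 uses $m(n)=\lceil1200\Lambda n\rceil$ measurements to look for $N(i)$ inside $J$.

> **Algorithm 1: Active learning with retests**
>
> Round each $n_i$ up to a power of two and set $\bar n=\sum_i n_i$. For $\ell=0,1,\dots$, as long as $U=\{i:n_i\ge2^\ell\}$ is nonempty:
>
> 1. Let $A=U\cup\{j\notin U:\widehat N(j)\cap U\ne\emptyset\}$. Draw $m(2^\ell)$ measurements from $A$.
> 2. For each $i$ with $n_i=2^\ell$:
>    - Set $n\gets n_i$ and $S\gets\mathsf{Select}(i,A\setminus\{i\},n)$.
>    - While some $j\in S$ has $4n\tau_{ij}^2<\log(\bar n/n_i)$: double $n$, draw $m(n)$ new measurements from $S\cup\{i\}$, and set $S\gets\mathsf{Select}(i,S,n)$.
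>    - Set $\widehat N(i)\gets S$.
>
> Return the graph that joins each $i$ to $\widehat N(i)$.

Step 1 retires a vertex once it and its neighbors are finished, as in [2]. The retests adapt the idea of sequential thresholding [7].

### 3.2 Choosing the Levels

**Theorem 3.1.** *Suppose that the thresholds are valid and*

$$
\sum_j e^{-n_i\tau_{ij}^2}\le\frac\delta d\quad\text{for every }i,
\qquad
\sum_i\sum_{j\in N(i)}e^{-n_i\tau_{ij}^2}\le\delta. \tag{3}
$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns $G^*$ and pays at most $C\Lambda\sum_{v\in V}\max_{i\in N[v]}n_i$.*

The proof is in Appendix B. Condition (3) involves no union bound over all pairs, so many vertices may select a false neighbor at first.

## 4 Neighborhood Selection

Let $\mathrm{RSS}(S)$ be the residual sum of squares in the regression of $X_i$ on $X_S$.

> **Algorithm 2: $\mathsf{Select}(i,J,n)$**
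>
> Among the sets $S\subseteq J$ with $|S|\le d$ and $\sum_{j\in S}\tau_{ij}^2\le\Lambda$, return a minimizer of
> $$m(n)\log\mathrm{RSS}(S)+75\,n\sum_{j\in S}\tau_{ij}^2.$$

**Theorem 4.1.** *Suppose that the thresholds are valid, $N(i)\subseteq J$, and $\sum_{j\in J}e^{-n\tau_{ij}^2}\le1/e$. Then the output $\widehat S$ satisfies*

$$\mathbb P\big(j\in\widehat S\,\triangle\,N(i)\big)\le2e^{-8n\tau_{ij}^2}\qquad\text{for every }j\in J.$$

Weighted penalties are classical [10], and the comparison of supports follows [6, 11]. What we need from the theorem is a separate error bound for each candidate.

We also have to find strong edges in the presence of arbitrarily weak ones.

**Theorem 4.2.** *Let $0<\theta\le1$. From $C(\theta^{-2}+d\theta^{-1})\log(p/\delta)$ measurements of $V$, one can compute a subgraph of the complete graph that, with probability at least $1-\delta$, contains every edge of $G^*$ of strength at least $\theta$, and contains only edges of $G^*$ of strength at least $\theta/4$.*

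The procedure starts with best-subset regression, as in [5]. It then uses the fact that regression errors affect a partial correlation only to second order, an idea found in [12]. Both theorems are proved in Appendix A.

## 5 Two Graph Families

**An unknown weak cluster.** A *cluster rule* $\mathcal W$ assigns to each graph a collection of *admissible* vertex sets. We require three properties:

- The empty set is admissible.
- The admissibility of $U$ does not depend on the edges inside $U$.
- Deleting edges preserves admissibility.

For $0<\theta_1\le\theta_2\le1/2$, let $\mathcal G_{\mathcal W}(\theta_1,\theta_2)$ contain the models satisfying (B1) for which $G^*$ has an admissible set $V_1$ with the following property: edges inside $V_1$ have strength at least $\theta_1$, and all other edges have strength at least $\theta_2$.

Under the *two-cluster rule*, $U$ is admissible when $|U|\le p_1$ and at most one vertex of $U$ has a neighbor outside $U$. This gives the family of [1], with $p_1$ read as an upper bound and no condition on separators. One may instead allow $U$ up to $t$ outside neighbors, or restrict only its size.

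The *skeleton* $\Gamma$ of a model is its graph of edges of strength at least $\theta_2$. A pair is *open* in $\Gamma$ if it is not an edge of $\Gamma$ and lies in a set admissible for $\Gamma$. Let $D_i$ count the open pairs containing $i$, and put

$$F=\{i:D_i\ge1\},\qquad \Phi(\Gamma)=\sum_{i\in F}\log(D_i/\delta).$$

**Known thresholds.** Let $\tau_{ij}\in(0,1/2]\cup\{\infty\}$. The family $\mathcal G(\tau)$ contains the models satisfying (B1) for which $\tau$ is valid. Vertices with no finite threshold are known to be isolated, and we discard them.

## 6 Theoretical Analysis

### 6.1 Sufficient Conditions

> **Algorithm 3: Active learning with an unknown cluster**
>
> 1. Apply Theorem 4.2, with $\theta_2$ and $\delta/2$, to obtain a graph $\widehat\Gamma$. Let $\widehat D_i$ count its open pairs containing $i$.
> 2. Set $\tau_{ij}=\theta_2/4$ on the edges of $\widehat\Gamma$, $\tau_{ij}=\theta_1$ on its open pairs, and $\tau_{ij}=\infty$ elsewhere.
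> 3. Run Algorithm 1 with
> $$n_i=16\theta_2^{-2}\log(4p^2/\delta)+\theta_1^{-2}\log(12d\widehat D_i^2/\delta),$$
> omitting the second term when $\widehat D_i=0$.

**Theorem 6.1.** *For every cluster rule, Algorithm 3 learns $\mathcal G_{\mathcal W}(\theta_1,\theta_2)$ at cost*

$$
Cp\Big(\frac{\Lambda}{\theta_2^2}+\frac d{\theta_2}\Big)\log\frac p\delta
+\frac{C\Lambda}{\theta_1^2}\sum_{v\in V}\max_{i\in N[v]\cap F}\log\frac{dD_i}{\delta},
$$

*where $D_i$ and $F$ refer to the true skeleton, and an empty maximum is zero. The sum over $v$ is at most $(d+1)(1+\log d)\Phi(\Gamma)$. For bounded $d$, the cost is therefore at most a constant times (1).*

The proof is in Appendix C.

**Remark 6.1.** Take the two-cluster rule with $d\le p_1\le p/3$. Suppose that the skeleton is connected and the second cluster $V_2$ is 2-connected. Removing one vertex can then cut off only parts of $V_1$, so $F\subseteq V_1$. The weak edges cost $C\Lambda p_1\theta_1^{-2}\log(p_1/\delta)$. This is the rate that [1] obtains for known clusters, although Algorithm 3 is told neither the clusters nor their connectivity.

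**Remark 6.2.** In [1, Theorem 6.1], the learner also knows a number $\rho_0$ such that every edge has absolute partial correlation at least $\rho_0$ given any set of at most one vertex. With $C\rho_0^{-2}\log(p/\delta)$ further measurements of $V$, thresholding these correlations at $\rho_0/2$ gives a supergraph of $G^*$ that joins no two vertices separated by such a set. This supergraph has the same admissible sets as $G^*$. If these sets are used in Algorithm 3, then Remark 6.1 requires only that $G^*$ be connected, and the skeleton need not be.

### 6.2 Using Prior Knowledge

**Theorem 6.2.** *With levels attaining $Q(\tau,\delta/d)$, Algorithm 1 learns $\mathcal G(\tau)$ at cost*

$$C\Lambda d\,Q(\tau,\delta/d)\le C\Lambda d(1+\log d)\,Q(\tau,\delta).$$

The proof is in Appendix C.

**Remark 6.3.** For the known decomposition of [1], take $\tau_{ij}=\theta_k$ inside $V_k$ and $\tau_{ij}=\infty$ across the clusters. Let $n_i=\sum_{k:\,i\in V_k}\theta_k^{-2}\log(2dp_k/\delta)$. If $d\le\min(p_1,p_2)$, Theorem 3.1 gives the cost $C\Lambda\sum_kp_k\theta_k^{-2}\log(p_k/\delta)$. For walk-summable models this removes the factor $\eta+2$ from [1, Theorem 6.2], along with the sign and faithfulness conditions.

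### 6.3 Comparison to Necessary Conditions

The following bounds hold for fully sequential, randomized algorithms. They are proved in Appendix D.

**Theorem 6.3.**

*(a) Suppose that an algorithm learns $\mathcal G_{\mathcal W}(\theta_1,\theta_2)$ at cost $q(\cdot)$, where $d\le p/2$. Let $\Theta$ have unit diagonal, a graph $\Gamma$ of maximum degree less than $d$, and all edge strengths at least $2\theta_2$. If $\|\Theta^{-1}\|\le M\le1/(10\theta_2)$, then*

$$q(\Theta)\ge\frac c{M^2}\left(\frac{p\log(p/\delta)}{\theta_2^2}+\frac{\Phi(\Gamma)}{\theta_1^2}\right).$$

*(b) For every $\tau$ and $d$, the minimax cost of $\mathcal G(\tau)$ is at least $c\,Q(\tau,\delta)$. This remains true when the graph is known to be a matching.*

Part (b) matches Theorem 6.2 for bounded $d$. If $\theta_2\le1/(20d)$, part (a) applies to every graph $\Gamma$ of degree less than $d$: take $\Theta=I-2\theta_2\,\mathrm{Adj}(\Gamma)$ and $M=2$. For bounded $d$, (1) is thus the optimal worst-case cost among models with skeleton $\Gamma$, for all these skeletons at once.

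Under the two-cluster rule with $p_1\ge2$, the empty skeleton has $\Phi\asymp p\log(p/\delta)$. A passive algorithm pays the same on every model, so it always pays $\Omega(p\theta_1^{-2}\log(p/\delta))$. Active learning reduces this term by a factor of order $p\log(p/\delta)/\Phi(\Gamma)$, and by no more.

The factor $d$ in Theorem 6.2 comes from measuring the neighbors of difficult vertices. It cannot be removed in general.

**Theorem 6.4.** *Let $V_1$ be a known set of $p_1$ vertices, with $\tau_{ij}=\theta_1$ inside $V_1$ and $\tau_{ij}=\theta_2$ for all other pairs. Suppose that $2\le d\le p_1\le p/2$, $d^2\le p$, and $\theta_1\le\theta_2\le1/(8\sqrt d)$. The minimax cost of the walk-summable models in $\mathcal G(\tau)$ is, up to universal constants,*

$$\frac{p\log(p/\delta)}{\theta_2^2}+\frac{\min(p,dp_1)\log(p_1/\delta)}{\theta_1^2}.$$

*Every passive algorithm for these models pays at least $cp\theta_1^{-2}\log(p_1/\delta)$.*

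Finally, [1, Theorem 6.1] charges only $p_1$ vertices for the weak edges, whatever the graph. Step 3 of the algorithm analyzed there checks that part of the estimate equals $G^*$. The next result shows that this check cannot in general be carried out from the data, so some condition like the one in Remark 6.1 is needed.

**Proposition 6.5.** *There is a family of models satisfying assumptions (A1)–(A7) of [1], with common values of the parameters $\rho_0,\rho_1,\rho_2,\eta,p_1$ used there, for which the count in [1, Theorem 6.1] is $O(p^{3/2}\log p)$ and the minimax cost is $\Omega(p^2)$.*

Both results are proved in Appendix E.

## 7 Examples

Take the two-cluster rule with $4\le p_1\le p/3$ and bounded $d$. A nonempty admissible set consists of a vertex $v$ and some components of $\Gamma-v$. This description gives the following values.

| Skeleton $\Gamma$ | Order of $\Phi(\Gamma)$ |
|---|---|
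| Chain | $p_1\log(p_1/\delta)$ |
| Complete binary tree | $p\log(p_1/\delta)$ |
| All components of size at most $p_1/2$ | $p\log(p/\delta)$ |

The saving over passive learning can therefore be polynomial, logarithmic or bounded, according to the shape of the strong edges.

For an example of (2), let $\tau_{ij}=\theta_1$ when $i$ or $j$ is one of $k$ known hubs, and $\tau_{ij}=\theta_2$ otherwise. Then $Q\asymp p\theta_1^{-2}\log(k/\delta)+p\theta_2^{-2}\log(p/\delta)$. Only the hubs need a level of order $\theta_1^{-2}\log(p/\delta)$.

## 8 Conclusions

For Gaussian models of bounded degree, we have determined how the cost of active learning depends on the possible locations of weak edges. Two questions remain. For growing degree, our bounds match in Theorem 6.4, but for general thresholds they differ by a factor $O(\Lambda d\log(2d))$. Also, our procedures search exhaustively over neighborhoods and admissible sets, and we have not addressed their computational cost.

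## Appendix A. Proofs of Theorems 4.1 and 4.2

By [13], each of the events $\chi_k^2>k+2\sqrt{kx}+2x$ and $\chi_k^2<k-2\sqrt{kx}$ has probability at most $e^{-x}$.

Consider a sample partial correlation $r$, with population value $\rho$, computed from $m$ observations given a fixed set $S$. Projecting out the columns in $S$ leaves $\nu=m-|S|$ independent normal pairs of correlation $\rho$. Calling the two standardized residual vectors $x$ and $y$, we obtain the classical representation

$$r=\frac{\rho\|x\|+\sqrt{1-\rho^2}\,\xi}{\|y\|},\qquad \|x\|^2,\|y\|^2\sim\chi^2_\nu,\quad \xi\sim\mathcal N(0,1). \tag{4}$$

In particular, $\mathbb P(|r-\rho|>t)\le Ce^{-c\nu t^2}$ for $0<t\le1$.

**Proof of Theorem 4.1.** Write $N=N(i)$, $m=m(n)$, $w_j=n\tau_{ij}^2\ge1$, and $w(B)=\sum_{j\in B}w_j$. If $B\subseteq N$ is disjoint from $S$, then conditioning on all variables outside $B\cup\{i\}$ gives

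$$1-\frac1{\operatorname{Var}(X_i\mid X_S)}\ge\Theta_{iB}\Theta_{BB}^{-1}\Theta_{Bi}\ge\frac{w(B)}{\Lambda n}. \tag{5}$$

Taking $S=\emptyset$ and $B=N$ shows that $N$ is feasible in Algorithm 2.

Fix a feasible $S\ne N$. Put $U=S\cup N$, $B_+=S\setminus N$, $B_-=N\setminus S$ and $u=w(B_+)+w(B_-)\ge1$. Both $u$ and $|U|$ are at most $2\Lambda n\le m/600$. The criterion at $S$ minus the criterion at $N$ is

$$m\log\frac{\mathrm{RSS}(S)}{\mathrm{RSS}(U)}-m\log\frac{\mathrm{RSS}(N)}{\mathrm{RSS}(U)}+75\big(w(B_+)-w(B_-)\big). \tag{6}$$

For $599m/600\le\nu\le m$, each of the events $\chi^2_\nu<m/2$ and $\chi^2_\nu>2m$ has probability at most $e^{-m/20}\le e^{-10u}$.

We have $\mathrm{RSS}(N)-\mathrm{RSS}(U)\sim\chi^2_{|B_+|}$ and $\mathrm{RSS}(U)\sim\chi^2_{m-|U|}$. Except with probability $2e^{-10u}$, the former is at most $32u$ and the latter is at least $m/2$. The subtracted term in (6) is then at most $64u$.

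If $B_-\ne\emptyset$, let $r$ be the sample partial correlation of $X_i$ and $\mathbb E[X_i\mid X_N]$ given $X_S$. The second variable is a linear combination of $X_U$, so $\mathrm{RSS}(U)\le(1-r^2)\mathrm{RSS}(S)$. The first term of (6) is thus at least $mr^2$. The population value $\rho^2$ equals the left side of (5). By (4), except with probability $3e^{-10u}$,

$$mr^2\ge m\rho^2/8-\xi^2/2\ge150\,w(B_-)-10u.$$

If $B_-=\emptyset$, the first term of (6) is zero and obeys the same lower bound.

Hence (6) is at least $75u-74u>0$, except with probability $5e^{-10u}\le e^{-8u}$. Summing over the possible symmetric differences that contain $j$ gives at most $e^{-8w_j}\prod_{l\in J}(1+e^{-w_l})\le2e^{-8w_j}$. ∎

**Proof of Theorem 4.2.** Put $\gamma=\theta/16$. Using a data matrix $\mathbf X$ with $n_0=\lceil Cd\gamma^{-1}\log(p/\delta)\rceil$ rows, let $S_i$ be the set of $d$ other vertices that minimizes the residual sum of squares for $X_i$.

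The difference $u$ between the fitted and true coefficients is supported on $B=S_i\cup N(i)$. Optimality gives $\|\mathbf Xu\|\le2\|P_B\varepsilon\|$, where $\varepsilon$ is the regression noise and $P_B$ projects onto the columns in $B$. For a fixed $B$, each of the inequalities

$$\|P_B\varepsilon\|\le\sqrt{2d}+t,\qquad \sigma_{\min}\big(\mathbf X_B\Sigma_{BB}^{-1/2}\big)\ge\sqrt{n_0}-\sqrt{2d}-t$$

fails with probability at most $e^{-t^2/2}$ [14]. Take $t^2=2\log(4p^{d+1}/\delta)$ and a union bound over $i$ and $S_i$. With probability at least $1-\delta/2$, every $i$ has $u^\top\Sigma u\le\gamma$, and so $\operatorname{Var}(X_i\mid X_{S_i})\le1+\gamma$.

For a pair $i,j$, let $A=\{i,j\}\cup S_i\cup S_j$. By the Schur complement formula, $X_A$ has precision matrix $\Theta_{AA}-\Delta$ with $\Delta\succeq0$. The variance bounds give $\Delta_{ii},\Delta_{jj}\le\gamma/(1+\gamma)$, so $|\Delta_{ij}|\le\gamma/(1+\gamma)$ as well. The absolute partial correlation of $i$ and $j$ given the rest of $A$ is

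$$\frac{|\Theta_{ij}-\Delta_{ij}|}{\sqrt{(1-\Delta_{ii})(1-\Delta_{jj})}},$$

which is within $2\gamma=\theta/8$ of $|\Theta_{ij}|$.

By (4), $2d+C\theta^{-2}\log(p/\delta)$ new measurements estimate all these quantities to within $\theta/8$, with probability at least $1-\delta/2$. Keep the pairs whose estimate is at least $\theta/2$. ∎

## Appendix B. Proof of Theorem 3.1

Rounding preserves (3) and at most doubles the levels. Put $w_{ij}=n_i\tau_{ij}^2\ge1$ and $y_i=\log(\bar n/n_i)$. Number the calls for vertex $i$ by $r=0,1,\dots$, so that call $r$ has level $2^rn_i$.

Say that a call is *sound* if its candidate set contains $N(i)$. Each candidate set is determined before the corresponding data are drawn. By Theorem 4.1, the probability that call $r$ is made, is sound, and misclassifies $j$ is at most $2\exp(-8\cdot2^rw_{ij})$.

*Correctness.* The probability that some sound call omits a neighbor is at most

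$$\sum_i\sum_{j\in N(i)}\sum_{r\ge0}2e^{-8\cdot2^rw_{ij}}\le\delta/3.$$

The probability that some sound call selects a non-neighbor $j$ with $4\cdot2^rw_{ij}\ge y_i$ is at most

$$\sum_i\frac{n_i}{\bar n}\sum_j\sum_{r\ge0}2e^{-4\cdot2^rw_{ij}}\le\delta/3.$$

Suppose that neither event occurs, and argue by induction on $\ell$. If the earlier neighborhoods are correct, then $A=\bigcup_{i\in U}N[i]$. The first call for each vertex is therefore sound, and so are all its retests. When its loop stops, $S$ contains no non-neighbor. Thus $\widehat N(i)=N(i)$.

*Cost.* A vertex $v$ belongs to $A$ exactly when $2^\ell\le\max_{i\in N[v]}n_i$. Summing a geometric series bounds the cost of Step 1 as claimed.

Retest $r+1$ costs at most $C\Lambda d2^rn_i$. It is triggered by some $j$ selected in call $r$ with $4\cdot2^rw_{ij}<y_i$.

A true neighbor $j$ triggers retests only if $y_i>4w_{ij}$, and their total cost is at most $C\Lambda dn_iy_i$. In that case $y_i\le e^{y_i/2}\le e^{y_i-2w_{ij}}$. Since $de^{-w_{ij}}\le1$, the cost is at most $C\Lambda\bar ne^{-w_{ij}}$. By (3), these costs sum to at most $C\Lambda\bar n$.

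The retests triggered by non-neighbors selected in sound calls have expected total cost at most

$$C\Lambda d\sum_in_i\sum_j\sum_{r\ge0}2^re^{-8\cdot2^rw_{ij}}\le C\Lambda\delta\bar n.$$

By Markov's inequality, this cost exceeds $3C\Lambda\bar n$ with probability at most $\delta/3$. ∎

## Appendix C. Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** Condition on the success of Step 1, so that $\Gamma\subseteq\widehat\Gamma\subseteq G^*$. Deleting edges preserves admissibility. Hence $V_1$ is admissible for $\widehat\Gamma$, and $\widehat D_i\le D_i$.

Every true edge missing from $\widehat\Gamma$ lies in $V_1$ and is therefore open in $\widehat\Gamma$. Every edge of $\widehat\Gamma$ has strength at least $\theta_2/4$. The thresholds are thus valid.

We check (3) with $\delta/2$ in place of $\delta$. The first sum is at most $d\delta/(4p^2)+\delta/(12d)\le\delta/(2d)$. In the second sum, the edges of $\widehat\Gamma$ contribute at most $\delta/4$. A vertex $i\in V_1$ with $\widehat D_i\ge1$ satisfies $|V_1|\le\widehat D_i+d+1\le3d\widehat D_i$. Its remaining edges therefore contribute at most

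$$\widehat D_i\cdot\frac{\delta}{12d\widehat D_i^2}\le\frac{\delta}{4|V_1|}.$$

Theorem 3.1 now gives the cost. The bound in terms of $\Phi$ holds because each $i$ lies in at most $d+1$ of the sets $N[v]$. ∎

**Proof of Theorem 6.2.** Let $a_j=\max_ie^{-n_i\tau_{ij}^2}$, so that $\sum_ja_j\le\delta/d$. The two sums in (3) are at most $\sum_ja_j$ and $d\sum_ja_j$. Theorem 3.1 applies, and $\sum_v\max_{i\in N[v]}n_i\le(d+1)\sum_in_i$.

Multiplying levels that are feasible for $Q(\tau,\delta)$ by $1+\log d$ reduces the constrained sum to at most $\delta^{1+\log d}\le\delta/d$. This gives the second inequality. ∎

## Appendix D. Proof of Theorem 6.3

We stop an algorithm, with no output, before it exceeds the cost under consideration. All time horizons below are therefore finite.

The first lemma applies the second moment method for mixtures (see [15]) to one vertex. Measuring other vertices also reveals something about $X_i$, so we count this indirect information too. For $\|\Sigma\|\le M$, define

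$$K^A=\Sigma_{\cdot A}\Sigma_{AA}^{-1}\Sigma_{A\cdot},\qquad Z_i=\frac1M\sum_tK^{A_t}_{ii}.$$

Since $0\preceq K^A\preceq\Sigma$ and $K^A$ has rank $|A|$,

$$\sum_iZ_i\le\sum_t|A_t|. \tag{7}$$

For $0<\beta\le1/(2M)$, let $E_{ij}=e_ie_j^\top+e_je_i^\top$ and $\Sigma^{ij}=\Sigma+\beta\Sigma E_{ij}\Sigma$. This matrix is positive definite.

**Lemma D.1.** *Fix $i$ and a set $J$ of $D\ge1$ other vertices. Suppose that an event $\mathcal E$, determined by the run of an algorithm, has probability at least $1-\delta$ under $\Sigma$ and at most $\delta$ under each $\Sigma^{ij}$, $j\in J$. Then $\mathbb E_\Sigma Z_i\ge c(\beta M)^{-2}\log(D/\delta)$.*

*Proof.* First consider one measurement of a set $A$. Write $K=K^A$, $b=\beta M$, $k=K_{ii}/M$ and $y_v=\Sigma_{AA}^{-1/2}\Sigma_{Av}$, so that $y_u^\top y_v=K_{uv}$. After whitening, alternative $j$ has covariance $I+R_j$, where

$$R_j=\beta(y_iy_j^\top+y_jy_i^\top),\qquad\|R_j\|\le b\le1/2.$$

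Let $\ell_j$ be its likelihood ratio. Put $x=K_{ii}K_{jl}$ and $z=K_{ij}K_{il}$. A Gaussian integral and a $2\times2$ determinant give

$$\mathbb E\,\ell_j\ell_l=\det(I-R_jR_l)^{-1/2}=\big(1-2\beta^2(x+z)+\beta^4(x-z)^2\big)^{-1/2}.$$

The determinant is at least $9/16$, so $\mathbb E\,\ell_j\ell_l-1=\beta^2(x+z)+O(\beta^4(x^2+z^2))$.

View these terms as matrices indexed by $j,l\in J$, and use $\sum_lK_{vl}^2\le MK_{vv}$. The leading term has norm at most $2b^2k$. The remainder is symmetric, with absolute row sums at most $Cb^4k$. For a universal constant $C_0$ and all real vectors $u$, it follows that

$$\mathbb E\Big(\sum_ju_j(\ell_j-1)\Big)^2\le C_0b^2k\sum_ju_j^2. \tag{8}$$

The Kullback–Leibler divergence from the null to alternative $j$ is at most $C\|R_j\|_F^2\le Cb^2k$. The chain rule and the standard two-point testing bound give

$$Cb^2\,\mathbb EZ_i\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta.$$

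It remains to prove $\mathbb EZ_i\ge cb^{-2}\log D$ for $D$ larger than a universal constant.

Let $n=(\log D)/(2C_0b^2)$. Stop the run just before any measurement that would take $Z_i$ above $n$. Let $k_t$ be the increments of $Z_i$ in the stopped run; each is determined before the corresponding observation. Let $L_j(t)$ be the likelihood ratio processes of this run, with final values $L_j$.

By (8), $L_j(t)^2\exp(-C_0b^2\sum_{s\le t}k_s)$ is a supermartingale. Hence $\mathbb EL_j^2\le\sqrt D$. Now apply (8) to the increments of the martingale $\bar L=D^{-1}\sum_jL_j$. Since $L_j(t)^2$ is a submartingale,

$$\operatorname{Var}\bar L\le\frac{C_0b^2}{D^2}\sum_j\sum_t\mathbb E\big[k_tL_j(t-1)^2\big]\le\frac{C_0b^2n}{D^2}\sum_j\mathbb EL_j^2\le\frac{\log D}{2\sqrt D}.$$

For large $D$ this is at most $1/16$. The event $\mathcal E'=\mathcal E\cap\{Z_i\le n\}$ is determined by the stopped run, so

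$$\mathbb P_\Sigma(\mathcal E')\le\mathbb E[\bar L\mathbf 1_{\mathcal E'}]+\mathbb E|\bar L-1|\le\delta+\tfrac14.$$

Therefore $\mathbb P_\Sigma(Z_i>n)\ge1/2$. ∎

The second lemma adds error probabilities over independent parts of a model, in the spirit of [8].

**Lemma D.2.** *Consider independent blocks of variables, with all remaining variables independent standard normals. Block $b$ has a null law and a random alternative law, whose graph always differs from the null graph. Fix $R\subseteq V$. Suppose that, for each subset $A$ of block $b$, the divergence from the null law of $X_A$ to its alternative law is on average at most $|A\cap R|/w_b$.*

*If an algorithm has error probability at most $\delta$ on all the resulting models, and takes at most $q$ scalar measurements from $R$, then*

$$q\ge c\sum_bw_b\log\frac{W}{\delta w_b},\qquad W=\sum_bw_b.$$

*Proof.* Independently make each block null or alternative with probability $1/2$. Let $G^{-b}$ be the true graph with block $b$ reset to its null graph. Put

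$$\delta_b=\mathbb P(\widehat G=G^{-b}\mid b\text{ is alternative}).$$

These errors are disjoint for different $b$, so $\sum_b\delta_b\le2\delta$. When $b$ is null, the event $\widehat G=G^{-b}$ has probability at least $1/2$.

Let $q_b$ count the scalar measurements from the part of $R$ in block $b$. The chain rule, convexity and data processing give

$$\frac{\mathbb E[q_b\mid b\text{ is null}]}{w_b}\ge\frac12\log\frac1{4\delta_b}.$$

The conditional expectations sum to at most $2q$. By Gibbs' inequality, $4q\ge\sum_bw_b\log(W/(8\delta w_b))$. The claim follows because $\delta\le1/20$. ∎

**Proof of part (a).** Let $\theta\in\{\theta_1,\theta_2\}$ and $\beta=2\theta$, so that $\beta M\le1/5$. For a non-edge $(i,j)$,

$$(\Sigma^{ij})^{-1}=\Theta-\beta E_{ij}+\beta^2E_{ij}\Sigma E_{ij}-\cdots. \tag{9}$$

Every correction is supported on $\{i,j\}\times\{i,j\}$, and the terms after $-\beta E_{ij}$ have total norm at most $\beta/4$. The perturbation therefore adds exactly the edge $(i,j)$, with strength at least $\theta$. The old edges keep strength at least $\theta_2$, and the degree remains at most $d$.

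For $\theta=\theta_1$, the new model belongs to the family whenever $(i,j)$ is open, because adding an edge inside an admissible set keeps it admissible. Apply Lemma D.1 to each $i\in F$, with $\mathcal E=\{\widehat G=\Gamma\}$. Summing by (7) gives $q(\Theta)\ge cM^{-2}\theta_1^{-2}\Phi(\Gamma)$.

For $\theta=\theta_2$, the new model belongs to the family for every non-edge, with $V_1=\emptyset$. Each vertex has at least $p/2$ non-neighbors. The same argument gives $q(\Theta)\ge cM^{-2}p\theta_2^{-2}\log(p/\delta)$. ∎

**Proof of part (b).** Suppose that cost $q$ suffices for all matchings in $\mathcal G(\tau)$. We construct feasible levels in (2) whose sum is at most $Cq$. Only pairs with finite thresholds are considered.

*Step 1: local levels.* Let $m_i$ be the least number with $\sum_je^{-m_i\tau_{ij}^2}\le1/e$, and put $\bar m=\sum_im_i$. Then $m_i\ge\tau_{ij}^{-2}$ for all $j$. If $\tau_{i,(r)}$ is the $r$th smallest threshold at $i$, then

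$$m_i\le3\max_r\tau_{i,(r)}^{-2}\log(1+r),$$

because $\sum_{r\ge1}(1+r)^{-3}<1/e$. For the maximizing $r$, apply Lemma D.1 with $\Sigma=I$, $\beta=\tau_{i,(r)}$, and the $r$ partners of smallest threshold. This gives $\mathbb EZ_i\ge cm_i$. By (7), $\bar m\le Cq$.

*Step 2: a greedy assignment.* Start with loads $x_j=0$. For $i=1,\dots,p$, choose $j=f(i)$ to maximize

$$\tau_{ij}^{-2}\log\frac{\bar m}{\delta(x_j+\tau_{ij}^{-2})}.$$

Call the maximum $g_i$, and add $\tau_{if(i)}^{-2}$ to $x_{f(i)}$. Let $w_j$ be the final loads, so that $\sum_jw_j\le\bar m$.

By the choice of $g_i$, every $j$ satisfies $e^{-g_i\tau_{ij}^2}\le\delta(w_j+m_i)/\bar m$. For the levels $n_i=g_i+m_i$, it follows that

$$\sum_j\max_ie^{-n_i\tau_{ij}^2}\le\frac\delta{\bar m}\sum_j\Big(\frac{w_j}e+\sum_im_ie^{-m_i\tau_{ij}^2}\Big)\le\frac{2\delta}e.$$

These levels are therefore feasible. Comparing the successive additions to each load with an integral gives

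$$\sum_ig_i\le\sum_j\psi(w_j),\qquad \psi(w)=\int_0^w\log\frac{\bar m}{\delta x}\,dx=w\log\frac{e\bar m}{\delta w}.$$

*Step 3: disjoint stars.* Every subgraph of the graph with edges $(i,f(i))$ has at most as many edges as vertices. This graph therefore has a proper coloring with three colors.

Fix a color. The edges $(i,f(i))$ with $i$ of that color form disjoint stars. For the star centered at $j$, let $w_j'$ be the sum of $\tau_{ij}^{-2}$ over its leaves, and put $W=\sum_jw_j'\le\bar m$.

Use these stars as the blocks in Lemma D.2, with $R=V$. The null law is standard normal. The alternative picks leaf $i$ with probability $\tau_{ij}^{-2}/w_j'$ and gives $X_i,X_j$ correlation $\tau_{ij}$. Its divergence is at most $\tau_{ij}^2$, and is zero unless $i$ is measured. The average divergence on a set $A$ is thus at most $|A|/w_j'$. The lemma yields

$$\sum_j\psi(w_j')=\sum_jw_j'\log\frac W{\delta w_j'}+W\log\frac{e\bar m}W\le Cq+\bar m.$$

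The function $\psi$ is concave with $\psi(0)=0$, hence subadditive. Summing over the three colors gives $\sum_ig_i\le Cq$, and so $Q(\tau,\delta)\le Cq$. ∎

## Appendix E. Proofs of Theorem 6.4 and Proposition 6.5

**Proof of Theorem 6.4.** The levels

$$n_i=\theta_2^{-2}\log(2dp/\delta)+\mathbf 1_{\{i\in V_1\}}\,\theta_1^{-2}\log(2dp_1/\delta)$$

satisfy (3). At most $\min(p,(d+1)p_1)$ vertices lie in $V_1$ or have a neighbor there. Theorem 3.1 with $\Lambda=2$ gives the upper bound.

The first term of the lower bound follows from Theorem 6.3(b). Indeed, models on matchings are walk-summable, and feasible levels in (2) satisfy $n_i\ge\theta_2^{-2}\log((p-1)/\delta)$.

For the second term, form a block from two vertices $i,j\in V_1$ and $h$ vertices outside $V_1$, where $1\le h\le d-1$. Let $(X_i,X_j)$ have a precision matrix with diagonal $1$ and off-diagonal $-1/4$. For each outside vertex $l$, set $X_l=a(X_i+X_j)+\varepsilon_l$, with independent standard normal noise. The nonzero precision entries of the block are among

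$$\Theta_{ij}=ha^2-\tfrac14,\qquad\Theta_{ii}=\Theta_{jj}=1+ha^2,\qquad\Theta_{il}=\Theta_{jl}=-a,\qquad\Theta_{ll}=1.$$

Choose $a>0$ with $ha^2=1/4$ under the null and $ha^2=1/4+2\theta_1$ under the alternative. The edge $(i,j)$ is absent in the first case and has strength at least $\theta_1$ in the second. The other edges have strength at least $1/(3\sqrt h)\ge\theta_2$. Both models are walk-summable, since $2\theta_1+\sqrt{2ha^2/(1+ha^2)}<1$.

The law of $(X_i,X_j)$ is the same in both cases, and $\operatorname{Var}(X_i+X_j)=8/3$. The two values of $a$ differ by at most $2\theta_1/\sqrt h$. Even if $X_i$ and $X_j$ are revealed for free, each measured outside vertex contributes divergence at most $6\theta_1^2/h$. Apply Lemma D.2 to $s$ disjoint blocks, with $R$ their set of outside vertices. The budget spent on $R$ must be at least

$$c\,sh\,\theta_1^{-2}\log(s/\delta). \tag{10}$$

For active algorithms, take $h=d-1$ and $s=\min(\lfloor p_1/2\rfloor,\lfloor p/(2h)\rfloor)\ge1$. Then $sh\ge c\min(p,dp_1)$ and $s\ge c\sqrt{p_1}$, which gives the second term.

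For a passive algorithm of cost $q$, take $h=1$ and $s=\lfloor p_1/2\rfloor$. Let $R$ consist of the $s$ least measured vertices outside $V_1$. They receive at most $2sq/p$ scalar measurements, so (10) gives $q\ge cp\theta_1^{-2}\log(p_1/\delta)$. ∎

**Proof of Proposition 6.5.** In [1], $\rho_0$ is the least absolute partial correlation of an edge given at most $|V_1\cap V_2|$ vertices. For $k=1,2$, $\rho_k$ is the least such value within $V_k$ given at most $\eta$ vertices. The count in [1, Theorem 6.1] is

$$O\big(p(\rho_0^{-2}+(\eta+2)\rho_2^{-2})\log p+p_1(\eta+2)\rho_1^{-2}\log p_1\big).$$

Take $p/4$ independent four-cycles, each with precision matrix $I-w\,\mathrm{Adj}$ for a small constant $w>0$. Give the first cycle a chord by the perturbation (9), with $\beta=p^{-1/2}$. The family consists of this base model and the models in which one further cycle receives the same perturbation. In each model, let $V_1$ be a union of $\lceil\sqrt p\,\rceil$ cycles that includes those with chords, and let $V_2$ be its complement.

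All off-diagonal precision entries are nonpositive. Conditional covariances are therefore sums of positive weights over walks that avoid the conditioning set, so the models are faithful. Their spectra are bounded away from zero and infinity, and $\eta=2$. This gives (A1)–(A4).

The models share the values $\rho_2\asymp1$ and $\rho_1\asymp\beta$. They also share $\rho_0\asymp1$, because the ends of a chord remain joined through the cycle after any one other vertex is removed. Condition (A5), that $\rho_1^{-2}\log p_1$ exceed a constant multiple of $\max(\rho_0^{-2},\rho_2^{-2})\log p$, holds for large $p$. After the sample sizes of [1] are substituted, (A6) and (A7) require only that $\rho_1$ and $\min(\rho_0,\rho_2)$ lie below fixed constants. This holds for small $w$ and large $p$. The count is thus $O(p^{3/2}\log p)$.

Now apply Lemma D.1 at the base model, with $M=2$ and $D=1$, to one end of the possible chord in each remaining cycle. By (7), the minimax cost is at least $cp\beta^{-2}=cp^2$. ∎
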